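\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\Cov{\mathrm{Cov}}

\begin{document}

\centerline{\Large\bf Ergodicity Breaking in a Confined Gaussian}
\centerline{\Large\bf Landscape Located by Counting TAP States}
\vskip 0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a particle at temperature $T>0$ in a smooth $N$-dimensional
Gaussian potential with isotropic increments, confined by
$NU(x^2/2N)$ with $U$ increasing and convex. Fyodorov and Williams asked
for a free energy (TAP) landscape whose stationary points reveal the line
of ergodicity breaking. We define such a landscape and show that its
minimum over an explicit range of state widths is the free energy.
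Replica symmetry is broken precisely when its lowest sections of fixed
width satisfy their condition for an exponential mean number of
stationary points. Our main result concerns typical samples in the
replica symmetric phase, off the de Almeida--Thouless line, and TAP states
on the shell where the Gibbs measure lives. On one side of the dynamical
(mode-coupling) line, only states adjacent to a single minimum have
appreciable weight. On the other side, if the mode-coupling solution is
nondegenerate, the Gibbs measure splits into $e^{N\Sigma_1+o(N)}$ clusters
centred at exact TAP minima, and equilibrium Langevin dynamics is trapped
for an exponential time. The quenched complexity $\Sigma_1$ is explicit
and vanishes at the discontinuous static transition.
\end{abstract}

\section{Introduction and General Discussion}

The mean-field theory of glasses attributes the loss of ergodicity to a
proliferation of minima in a free energy landscape of the
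Thouless--Anderson--Palmer (TAP) type \cite{TAP}. A standard model for
testing this picture is a particle in $\R^N$ with energy
\begin{equation}\label{H}
\Hc(x)=NU\Big(\frac{x^2}{2N}\Big)+V(x),\qquad
\E[V(x)-V(x')]^2=2N\Big[f(0)-f\Big(\frac{(x-x')^2}{2N}\Big)\Big].
\end{equation}
Here $V$ is a centred Gaussian field with $V(0)=0$. Throughout, $U$ is
smooth, $U'>0$, $U''\ge0$, and
\begin{equation}\label{f}
f(0)-f(s)=\int_{(0,\infty)}(1-e^{-ts})\,\varrho(dt),\qquad
0<\int t\,e^{at}\varrho(dt)<\infty\ \text{ for some }a>0,
\end{equation}
with a positive measure $\varrho$. This covers short-range potentials as
well as regularized logarithmic and power-law ones. We write
$\mu(q)=U'(q/2)$, $\beta=1/T$, $Z=\int e^{-\beta\Hc}dx$, and $\G$ for the
Gibbs measure.

The statics of (\ref{H}) was studied with replicas in \cite{MP,Engel,FS}
and mathematically in \cite{Kli,BK}. For its dynamics see \cite{FM,CL}.
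Extending \cite{F04}, Fyodorov and Williams \cite{FW} found that the mean
numbers of stationary points and of minima of $\Hc$ are exponential in $N$
exactly when
\begin{equation}\label{FW0}
\mu\big(-f'(0)/f''(0)\big)<\sqrt{f''(0)},
\end{equation}
which is also the condition for replica symmetry breaking at $T=0$.
Rigorous counts for parabolic confinement are in \cite{BBM,XZ}.

Among the problems posed in \cite{FW} are to define a TAP landscape at
$T>0$ and to obtain the entire transition line by counting its stationary
points. The authors also point out that typical counts would be preferable
to mean ones. A variational functional introduced in \cite{FSW} reproduces
the de Almeida--Thouless (AT) line. For short-range potentials, however,
ergodicity is expected to break discontinuously, at a dynamical line inside
the AT-stable region \cite{CL}, and that count does not detect it.

For spherical spin glasses the corresponding predictions go back to
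\cite{KPV,CS,FP,Mon}. Subag \cite{Sub} proved a TAP representation of their
free energy. The splitting of the Gibbs measure into exponentially many
states (shattering) was established without external field in parts of the
predicted range: for pure models in \cite{BJ}, for pure models of large
degree in \cite{EMS}, and near a discontinuous static transition in
\cite{AES}. Annealed and conditionally annealed TAP counts for Ising spins
are studied in \cite{Bou}. In (\ref{H}) there is a further obstacle. On
every sphere about the origin $V$ contains a random external field, so
annealed averages do not describe equilibrium even at high temperature. We
know of no earlier rigorous count of typical TAP states for this model.

\medskip
We describe a state by its mean position $m\in\R^N$ and its {\it width}
$\tau>0$, the thermal variance per coordinate. By (\ref{f}), $V$ is a
superposition of independent fields with covariances
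$Ne^{-t(x-x')^2/2N}\varrho(dt)$, minus its value at the origin. Multiply the
field of scale $t$ by $e^{-t\tau/2}$, keep the subtracted constant, and call
the result $V_\tau$. Then $V_0=V$, and all covariances of increments of
$V_\tau(m)$ are computed from the kernel
\begin{equation}\label{ker}
Nf\Big(\frac{\tau+\tau'}2+\frac{(m-m')^2}{2N}\Big).
\end{equation}
To leading order in $N$, this operation averages $V$ over a Gaussian cloud
of variance $\tau$, as in \cite{FSW}. The TAP landscape is
\begin{equation}\label{TAP}
\F(m,\tau)=NU\Big(\frac{m^2}{2N}+\frac\tau2\Big)+V_\tau(m)
-\frac{NT}{2}\ln(2\pi e\tau)-\frac{N\beta}{2}\Omega(\tau),
\end{equation}
where $\Omega(\tau)=f(0)-f(\tau)+\tau f'(\tau)$ is the Onsager term. Put
\[
\phi_\tau(s)=\frac12\Big[\frac s\tau-1-\ln\frac s\tau\Big]
-\frac{\beta^2}2\big[f(s)-f(\tau)-f'(\tau)(s-\tau)\big].
\]
We call $\tau$ {\it admissible}, and write $\tau\in\A$, if $\phi_\tau\ge0$
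on $(0,\tau)$. This is the condition for no glass transition inside the
state. It implies Plefka's inequality $\beta^2\tau^2f''(\tau)\le1$.

The replica symmetric equations of \cite[Appendix D]{FW} are
\begin{equation}\label{RS}
\mu_0=\mu(q_0),\qquad \tau_0=T/\mu_0,\qquad
q_0=\tau_0-f'(\tau_0)/\mu_0^2 ,
\end{equation}
and the free energy attached to a solution is
\[
F_{RS}=U\Big(\frac{q_0}2\Big)-\frac T2\ln(2\pi e\tau_0)
-\frac\beta2[f(0)-f(\tau_0)]-\frac{\mu_0}2(q_0-\tau_0).
\]
At fixed $\tau$, the section $\F(\cdot,\tau)$ is again a landscape of the
form (\ref{H}), up to an additive constant. For this section the condition
(\ref{FW0}) becomes
\begin{equation}\label{FWT}
\mu\big(\tau-f'(\tau)/f''(\tau)\big)<\sqrt{f''(\tau)}.
\end{equation}

\begin{theorem}\label{T1}
Let $T>0$. The limits $F_\infty=-\lim\frac TN\E\ln Z$ and
$E(\tau)=\lim\frac1N\E\min_m\F(m,\tau)$ exist, and:
\begin{enumerate}
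\item[(i)] $F_\infty=\min_{\tau\in\A}E(\tau)$.
\item[(ii)] Every solution of (\ref{RS}) has $F_{RS}\le F_\infty$, with
equality if and only if $\tau_0\in\A$. In that case $\tau_0$ attains the
minimum in (i), and (\ref{FWT}) fails at $\tau_0$.
\item[(iii)] If no solution has $F_{RS}=F_\infty$, then (\ref{FWT}) holds at
every width attaining the minimum in (i).
\end{enumerate}
\end{theorem}

Part (i) is the counterpart of Subag's representation. Parts (ii) and (iii)
extend the criterion of \cite{FW} to the whole static transition,
continuous or not. The proof, from the Crisanti--Sommers formula, is in
Appendix C.

Our main result looks inside the replica symmetric phase. Fix a solution of
(\ref{RS}) and set $\Sigma=\phi_{\tau_0}$. The equation $\Sigma'(\tau)=0$
reads
\begin{equation}\label{MCT}
\frac1\tau-\frac1{\tau_0}=\beta^2\big[f'(\tau_0)-f'(\tau)\big].
\end{equation}
This is the mode-coupling equation for the plateau of the mean square
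displacement. The {\it dynamical line} is where a solution $\tau<\tau_0$
first appears.

Let $c$ be a global minimizer of $\frac12\mu_0m^2+V_{\tau_0}(m)$. Define the
{\it equilibrium shell}
\[
S_\gamma=\Big\{(m,\tau):\ \Big|\frac{(m-c)^2}N+\tau-\tau_0\Big|\le\gamma,\quad
\Big|\mu\Big(\frac{m^2}N+\tau\Big)-\mu_0\Big|\le\gamma\Big\}.
\]
We shall see that $\G$ lives where $(x-c)^2\approx N\tau_0$ and
$x^2\approx Nq_0$. The mean and width of any probability measure on that
region lie in the shell, so only states in the shell can take part in a
decomposition of $\G$. Stationary points of $\F$ are always meant in all
$N+1$ variables.

\begin{theorem}\label{T2}
Assume $\Sigma\ge0$ on $(0,\tau_0)$ (replica symmetry) and
$\Sigma''(\tau_0)>0$ (strict AT stability). For every $\epsilon>0$ and every
sufficiently small $\gamma>0$ there is $\kappa>0$ such that, for large $N$,
the following hold with probability at least $1-e^{-\kappa N}$.
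\begin{enumerate}
\item[(a)] $|T\ln Z+\F(c,\tau_0)|\le\epsilon N$, and $\F$ has a local minimum
with $(m-c)^2\le\epsilon N$ and $|\tau-\tau_0|\le\epsilon$. The set where
$|(x-c)^2/N-\tau_0|\le\epsilon$ and $|x^2/N-q_0|\le\epsilon$ has Gibbs mass at
least $1-e^{-\kappa N}$.
\item[(b)] The stationary points in $S_\gamma$ whose widths are admissible
and at distance at least $\epsilon$ from all solutions of (\ref{MCT}) in
$(0,\tau_0]$ have total weight $\sum e^{-\beta\F}\le e^{-\kappa N}Z$.
\end{enumerate}
Suppose in addition that $\tau_1<\tau_0$ solves (\ref{MCT}), that
$\Sigma''(\tau_1)>0$, and that $\Sigma\ge\Sigma_1:=\Sigma(\tau_1)$ on
$(0,\tau_1)$. Then also:
\begin{enumerate}
\item[(c)] The number of stationary points in $S_\gamma$ with
\begin{equation}\label{class}
|\tau-\tau_1|\le\gamma,\qquad |\beta\F+\ln Z-N\Sigma_1|\le\gamma N
\end{equation}
lies between $e^{N(\Sigma_1-\epsilon)}$ and $e^{N(\Sigma_1+\epsilon)}$. Among
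them are at least $e^{N(\Sigma_1-\epsilon)}$ local minima
$(m_\alpha,\tau_\alpha)$ with disjoint clusters
$C_\alpha\subset\{x:|(x-m_\alpha)^2/N-\tau_1|\le\epsilon\}$ such that
\[
\Big|\frac1N\ln\G(C_\alpha)+\Sigma_1\Big|\le\epsilon,\qquad
\G\Big(\bigcup_\alpha C_\alpha\Big)\ge1-e^{-\kappa N}.
\]
\item[(d)] Start the dynamics $dx=-\nabla\Hc\,dt+\sqrt{2T}\,dB$ from $\G$.
With probability at least $1-e^{-\kappa N}$ it stays until time
$e^{\kappa N}$ in a set of Gibbs mass at most $e^{-N(\Sigma_1-\epsilon)}$,
determined by the sample and the starting point.
\end{enumerate}
\end{theorem}

If (\ref{MCT}) has no solution below $\tau_0$, part (b) leaves only states
adjacent to $(c,\tau_0)$. Past the dynamical line, $\Sigma'(s)>0$ for some
$s<\tau_0$. We may then take for $\tau_1$ a minimizer of $\Sigma$ on $(0,s]$,
and nondegeneracy is the only extra hypothesis. Thus (c) and (d) apply
arbitrarily close to the dynamical line, and up to the static line, where a
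local minimum of $\Sigma$ touches zero.

For an example take $f(s)=e^{-s}$, parabolic confinement of small stiffness
$\mu$, and a fixed $T<e^{-1/2}$. All the hypotheses then hold. As $\mu\to0$,
$\tau_1$ tends to the smaller root of $\tau e^{-\tau}=T^2$, and
$\Sigma_1=\frac12\ln(1/\mu)+O(1)$.

The proof starts from the section at $\tau_0$, whose annealed complexity is
zero. This lets us view the sample from $c$, where the external field
disappears. A weighted Kac--Rice formula then gives the upper bounds. For the
lower bound we plant a configuration and show that it lies in a well of $\F$.
Planting is due to \cite{AC} and was used for shattering in \cite{EMS}.
Kac--Rice bounds for TAP functionals in planted models appear in
\cite{FMM,HMP}. Recentring at the optimum of a topologically trivial
landscape is used in \cite{HS}. Appendix A lists the standard facts we need,
and Appendix B proves an elementary inequality.

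\section{Numbers of TAP states versus their weights}

In this section we prove Theorem \ref{T2} and assume its first two
hypotheses. An event is {\it overwhelming} if its complement has probability
exponentially small in $N$. Inside such an event, $o(1)$ stands for an
arbitrarily small fixed constant.

\subsection{The landscape seen from its centre}

Subtract from $f$ and $U$ their tangents:
\[
h(s)=f(s)-f(\tau_0)-f'(\tau_0)(s-\tau_0),\quad
\Delta(q)=U\Big(\frac q2\Big)-U\Big(\frac{q_0}2\Big)-\frac{\mu_0}2(q-q_0).
\]
Both functions are nonnegative, and $h'$ is increasing and strictly concave.
Define
\begin{equation}\label{X}
g=\nabla V_{\tau_0}(c),\qquad
X(u,\tau)=V_\tau(c+u)-V_{\tau_0}(c)-g\cdot u ,
\end{equation}
so that $c=-g/\mu_0$. To a point $(u,\tau)$ we attach
\[
r=\tfrac12\big(u^2/N+\tau-\tau_0\big),\qquad q=(c+u)^2/N+\tau .
\]
For a configuration $x=c+u$ we use the same notation with $\tau=0$. Let
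$F_0=\F(c,\tau_0)-N\Delta(c^2/N+\tau_0)$. Substitution gives
\begin{align}
\frac\beta N[\F(c+u,\tau)-F_0]&=\frac r{\tau_0}-\frac12\ln\frac\tau{\tau_0}
+\frac{\beta^2}2[h(\tau)-\tau h'(\tau)]
+\frac\beta NX(u,\tau)+\beta\Delta(q),\label{relF}\\
\frac\beta N[\Hc(c+u)-F_0]&=\frac r{\tau_0}+\frac12\ln(2\pi e\tau_0)
+\frac{\beta^2}2h(0)+\frac\beta NX(u,0)+\beta\Delta(q).\label{relH}
\end{align}
Hence every assertion of Theorem \ref{T2} is a statement about $(X,g)$.

Let $\Q$ be the Gaussian law of a pair $(X,g)$ in which $g$ is centred with
covariance $|f'(\tau_0)|I$ and, with $a=u\cdot u'/N$,
\begin{align}
\E_\Q X(u,\tau)&=N\beta\tau_0h'(\tau_0+r),\qquad
\Cov(X(u,\tau),g)=-h'(\tau_0+r)\,u,\nonumber\\
\tfrac1N\Cov(X(u,\tau),X(u',\tau'))&=h(\tau_0+r+r'-a)-h(\tau_0+r)-h(\tau_0+r')
\nonumber\\&\quad+a\,[h'(\tau_0+r)+h'(\tau_0+r')].\label{cov}
\end{align}
Under $\Q$ we set $c=-g/\mu_0$. On the paraboloid $r=0$, the field $X$ is
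centred, independent of $g$, and has covariance $Nh(\tau_0-a)$. It is there a
mixed $p$-spin Hamiltonian with no linear term.

\begin{lemma}\label{L1}
An event about $(X,g)$ which is overwhelming under $\Q$ is overwhelming for
the actual sample.
\end{lemma}

\begin{proof}
Let $(X^0,g^0)$ be defined by (\ref{X}) with the origin in place of $c$. The
point $c$ is a zero of $\mu_0m+\nabla V_{\tau_0}(m)$. The Kac--Rice formula
\cite[Chapter 6]{AW} and translation invariance of increments give
\begin{equation}\label{palm}
\mathbb P\big((X,g)\in\mathcal E\big)\le\mu_0^{-N}\,
\E\Big[\big|\det\big(\mu_0I+\nabla^2V_{\tau_0}(0)\big)\big|\,
{\bf 1}_{\mathcal E}(X^0,g^0)\Big].
\end{equation}
Write $J^2=f''(\tau_0)$ and $t=\frac2N\partial_\tau V_{\tau}(0)|_{\tau_0}$. By
(\ref{ker}), $t$ has variance $J^2/N$, and $\nabla^2V_{\tau_0}(0)=JW+tI$ with
$W$ a GOE matrix independent of $t$. By (\ref{det}), a given value of $t$
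contributes to (\ref{palm}) at exponential rate at most
\[
\ln(J/\mu_0)+\Phi\big((\mu_0+t)/J\big)-t^2/2J^2 .
\]
This function is strictly concave. Strict AT stability means $J<\mu_0$, so by
(\ref{Phi}) the function and its derivative vanish at $t_0=J^2/\mu_0$. The
region $|t-t_0|>\eta$ therefore contributes an exponentially small amount,
for each $\eta>0$.

Tilt the law of the field by $\exp(Nt/\mu_0-NJ^2/2\mu_0^2)$. By (\ref{ker}),
the tilted law of $(X^0,g^0)$ is $\Q$. The remaining part of (\ref{palm}) is
the tilted expectation of $D\,{\bf 1}_{\mathcal E}$, where
\[
D=\mu_0^{-N}|\det(JW+(\mu_0+t)I)|\;e^{-Nt/\mu_0+NJ^2/2\mu_0^2}\;
{\bf 1}_{|t-t_0|\le\eta}.
\]
By (\ref{det}) and (\ref{Phi}), the tilted second moment of $D$ is at most
$e^{C\eta N+o(N)}$. Apply the Cauchy--Schwarz inequality, with $\eta$ small
compared with the decay rate of $\Q(\mathcal E)$.
\end{proof}

We also need a planted version of $\Q$. Let $\omega$ be the uniform
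probability measure on the sphere $\sigma^2=N\tau_0$, and put
\[
\nu(d\sigma)=e^{-\beta X(\sigma,0)-N\beta^2h(0)/2}\,\omega(d\sigma),\qquad
d\Q^\sigma=e^{-\beta X(\sigma,0)-N\beta^2h(0)/2}\,d\Q .
\]
For events $\mathcal E_\sigma$, Fubini's theorem gives
\begin{equation}\label{plant}
\E_\Q\,\nu\{\sigma:\mathcal E_\sigma\text{ occurs}\}
=\int\Q^\sigma(\mathcal E_\sigma)\,\omega(d\sigma).
\end{equation}
Passing from $\Q$ to $\Q^\sigma$ adds $-\beta\Cov(X,X(\sigma,0))$ to the mean
of $X$ and changes nothing else.

Under either law we cut space into spheres of radius $\sqrt{Nb}$ on which
the mean $M$ of $\beta X/N$ is constant. Under $\Q$ the parameters of a
sphere are $(\tau,r)$, and
\begin{equation}\label{bM0}
b=\tau_0+2r-\tau,\qquad M=\beta^2\tau_0h'(\tau_0+r).
\end{equation}
Under $\Q^\sigma$ we also fix
$p=\frac12[\tau+(u-\sigma)^2/N]=\tau_0+r-u\cdot\sigma/N$. Then
\begin{equation}\label{bM1}
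b=2p-\tau-\frac{(p-r)^2}{\tau_0},\qquad
M=\beta^2\big[(p-r)h'(\tau_0+r)+h(\tau_0+r)-h(p)\big].
\end{equation}

\begin{lemma}\label{L2}
Under $\Q$ or $\Q^\sigma$ the following bounds hold overwhelmingly, uniformly
on compact sets of parameters. For $\tau>0$ and every $\ell>0$,
\begin{multline}\label{bdF}
\frac\beta N(\F-F_0)-\beta\Delta(q)\ge\frac r{\tau_0}-\frac12\ln\frac\tau{\tau_0}
+\frac{\beta^2}2[h(\tau)+(\ell-\tau)h'(\tau)]\\
-\beta^2\ell h'(\tau_0+r)-\frac b{2\ell}+M-o(1).
\end{multline}
For $\tau=0$, let $K$ be a compact set of parameters on which $b>0$. The
integral of $e^{-\beta(\Hc-F_0)}$ over the corresponding configurations is
at most $\exp\{-N[\inf_K\sup_{0<\ell\le b}\Psi(\ell)-o(1)]\}$, where
\begin{equation}\label{bdZ}
\Psi(\ell)=\frac r{\tau_0}-\frac12\ln\frac\ell{\tau_0}+\frac{\beta^2}2h(\ell)
-\beta^2\ell h'(\tau_0+r)-\frac{b-\ell}{2\ell}+M .
\end{equation}
\end{lemma}

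\begin{proof}
By (\ref{cov}), on each sphere the centred part of $X$ is a field of the type
described in Appendix A, with
\begin{equation}\label{k}
k(s)=h(\tau+s)-2s\,h'(\tau_0+r).
\end{equation}
The requirement $k'(b)\le0$ holds because $\tau+b\le\tau_0+2r$ and $h'$ is
increasing and concave with $h'(\tau_0)=0$.

For the first bound, insert (\ref{SF}) in (\ref{relF}) and use
\begin{equation}\label{AMGM}
\beta\sqrt{b|k'(0)|}\le\tfrac12\beta^2\ell\,|k'(0)|+b/2\ell .
\end{equation}
For the second, insert (\ref{RSb}) in (\ref{relH}) and multiply by the volume
factor $(2\pi eb)^{N/2}$. Uniformity follows from the net argument of
Appendix A.
\end{proof}

\subsection{The equilibrium shell and the central minimum}

We prove part (a). By Lemma \ref{L1} we may work under $\Q$.

\medskip\noindent{\it Configurations off the shell.}
Use (\ref{bdZ}) with (\ref{bM0}) and $\tau=0$. If $r\ge0$, then
$\Psi(\tau_0)=0$ and
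\[
\Psi'(\tau_0)=r/\tau_0^2-\beta^2h'(\tau_0+r)\ge2r\,\Sigma''(\tau_0).
\]
Thus $\sup\Psi>0$ for $r>0$. If $r<0$, take $\ell=b=\tau_0+2r$. This gives
\[
\Psi(b)=\Sigma(b)+\beta^2\big[h(b)-2rh'(\tau_0+r)\big]>0,
\]
since $h(b)=\int_b^{\tau_0}(-h')$ exceeds its midpoint approximation by
strict convexity of $-h'$. Very small and very large $u^2/N$ are negligible
by Appendix A. So overwhelmingly $Z\le e^{-\beta F_0+o(N)}$, and for each
$\eta>0$ the integral of $e^{-\beta(\Hc-F_0)}$ over $|r|>\eta$ is
exponentially small.

\medskip\noindent{\it Configurations on the shell.}
Let $\sigma(x)$ be the radial projection of $x-c$ on the sphere
$\sigma^2=N\tau_0$. By (\ref{relH}) and the Lipschitz bounds of Appendix A,
overwhelmingly and for all Borel sets $Y$ at once,
\begin{equation}\label{proj}
\int_{|r|\le\eta,\ \sigma(x)\in Y}e^{-\beta(\Hc-F_0)}dx
=e^{O(\eta N)}\int_Ye^{-\beta N\Delta((c+\sigma)^2/N)}\,\nu(d\sigma).
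\end{equation}
Since $\tau_0\in\A$, formulas (\ref{CS}) and (\ref{inner}) show that the free
energy of $X(\cdot,0)$ on this sphere equals its annealed value. So the total
mass of $\nu$ is overwhelmingly at least $e^{-o(N)}$.

By (\ref{RS}), overwhelmingly $c^2/N=q_0-\tau_0+o(1)$. By (\ref{plant}) and
Markov's inequality, $\nu\{|c\cdot\sigma|>\eta N\}$ is overwhelmingly
exponentially small. Off that set $(c+\sigma)^2/N=q_0+O(\eta)$, so
$\Delta=O(\eta)$. As $\eta$ is arbitrary, overwhelmingly
\begin{equation}\label{Z}
\ln Z=-\beta F_0+o(N),\qquad \F(c,\tau_0)=F_0+o(N).
\end{equation}
The same estimates give the stated concentration of $\G$. For later use we
record a consequence of (\ref{proj}) and (\ref{Z}):
\begin{equation}\label{small}
\nu(Y)\text{ exponentially small}\ \Longrightarrow\
\G\{\sigma(x)\in Y\}\text{ exponentially small}.
\end{equation}

\medskip\noindent{\it The central minimum.}
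Put $\zeta=\tau-\tau_0$, so that $2r=b+\zeta$. Take
$\ell=(1+\theta)\tau_0$ in (\ref{bdF}). Apart from $o(1)$, its right side is
\[
\frac12\Sigma''(\tau_0)\zeta^2
+\frac{\theta b}{2\tau_0}\Big[\frac1{1+\theta}-\beta^2\tau_0^2f''(\tau_0)\Big]
+O(\theta\zeta^2+\theta b^2+|\zeta|^3).
\]
For small fixed $\theta>0$ this is positive at all small
$(b,\zeta)\ne(0,0)$ with $b\ge0$. By (\ref{Z}), the minimum of $\F$ over
$u^2\le\epsilon N$, $|\zeta|\le\epsilon$ is therefore attained in the interior
when $\epsilon$ is small. This proves (a).

\subsection{The total weight of stationary points of a given width}

For $0<\tau<\tau_0$ define
\begin{equation}\label{yz}
\lambda=\frac\tau{\tau_0},\qquad z=\beta\tau\sqrt{f''(\tau)},\qquad
y=-\frac{\beta^2\tau h'(\tau)}{1-\lambda},\qquad v=\lambda y+z^2,
\end{equation}
and
\begin{equation}\label{Theta}
\Theta(\tau)=\frac12\Big[y-1-\ln y-\frac{(1-y)^2}{v}\Big].
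\end{equation}
Since $2\tau\Sigma'(\tau)=(1-\lambda)(y-1)$, the function $\Theta$ vanishes at
solutions of (\ref{MCT}).

\begin{lemma}\label{L3}
Let $I\subset(0,\tau_0)$ be compact with $z\le1$ on $I$, and let $\eta>0$.
For small $\gamma$, overwhelmingly
\[
\sum e^{-\beta(\F-F_0)}\le\exp\big\{N(\max_I\Theta+\eta)\big\},
\]
where the sum runs over the stationary points in $S_\gamma$ with $\tau\in I$.
\end{lemma}

\begin{proof}
Work under $\Q$, conditionally on a value of $g$ with $c^2\le Nq_0$. By
Markov's inequality and Lemma \ref{L1}, it suffices to bound the conditional
expectation of the sum.

We apply the Kac--Rice formula in the coordinates $(u,r)$, where
$\tau=\tau_0+2r-u^2/N$. Write $\delta=u^2/N$ and $\xi(a)=h(\tau_0-a)$. At
fixed $r$ with $|r|\le\gamma$, the field $X$ is a mixed $p$-spin Hamiltonian
whose mixture is within $O(\gamma)$ of $\xi$, plus an affine function of size
$O(\gamma N)$. By (\ref{relF}), the gradient at fixed $r$ is
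\[
\nabla_u\F=\nabla_uX+s\,u+[\mu(q)-\mu_0]\,c,\qquad
s=\frac T\tau+\beta\tau f''(\tau)=\frac T\tau(1+z^2).
\]
On $S_\gamma$ the last term has norm $O(\gamma\sqrt N)$. We list the
exponential rates of the factors in the Kac--Rice integral, up to errors
which tend to zero with $\gamma$ uniformly on $I$. Below, $\xi,\xi',\xi''$
are evaluated at $\delta$.

\smallskip
1. The volume element contributes $\frac12\ln(2\pi e\delta)$.

\smallskip
2. The expected weight contributes at most
\[
\tfrac12\beta^2\xi+\tfrac12\ln\lambda-\tfrac12\beta^2[h(\tau)-\tau h'(\tau)]
=\tfrac12\ln\lambda-\tfrac12y(1-\lambda).
\]
We absorb the normalized weight into the Gaussian law. This shifts the mean
of $\nabla_uX$ by $-\beta\xi'u$.

\smallskip
3. The covariance of $\nabla_uX$ is $\xi'I+\xi''uu^T/N$. So the density of
$\nabla_u\F$ at zero contributes
\[
-\frac12\ln(2\pi\xi')-\frac{\delta(s-\beta\xi')^2}{2(\xi'+\delta\xi'')}
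=-\frac12\ln(2\pi\xi')-\frac{(v+1-y)^2}{2v}.
\]

\smallskip
4. The conditional density of $\partial_r\F$ is bounded. Indeed, for $u\ne0$
the vector $(\nabla V_\tau(u),N^{-1/2}\partial_\tau V_\tau(u),\nabla V_{\tau_0}(0))$
is nondegenerate, because each scale in (\ref{f}) has a positive spectral
density. Its covariance consists of $N-1$ equal $2\times2$ blocks and one
$3\times3$ block. These do not depend on $N$ and are continuous in
$(\tau,\delta)$, so the nondegeneracy is uniform.

\smallskip
5. The covariance of $X$ depends on $u,u'$ only through $u\cdot u'$. Hence the
block of $\nabla_u^2X$ orthogonal to $u$ is $\sqrt{f''(\tau)}\,W$, with $W$ a
GOE matrix independent of $(X,\nabla_uX,\partial_rX)$. Apart from a
perturbation of bounded rank, the Hessian of $\F$ is thus
$\sqrt{f''(\tau)}\,W+sI$. By step 4, its norm has polynomially bounded
conditional moments. Since $s=\sqrt{f''(\tau)}\,(z+1/z)$, formulas
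(\ref{det}) and (\ref{Phi}) bound the rate of the determinant by
$\ln(T/\tau)+z^2/2$.

\smallskip
Adding these terms and using $\delta T^2\lambda/(\xi'\tau^2)=1/y$, we obtain
\[
\frac12\Big[-\ln y+1-y+v-\frac{(v+1-y)^2}v\Big]=\Theta(\tau).\qedhere
\]
\end{proof}

To prove (b), note that the equation $\partial_\tau\F=0$ reads
\[
\mu(q)+\frac2N\partial_\tau V_\tau(m)=\frac T\tau+\beta\tau f''(\tau).
\]
Its left side is overwhelmingly bounded on $S_\gamma$, so widths of
stationary points there are bounded away from zero. Also
$\tau\le\tau_0+\gamma$ on $S_\gamma$. For $\gamma<\epsilon$, the widths in (b)
therefore lie in a fixed compact set $I\subset\A\cap(0,\tau_0)$ on which
$y\ne1$. Appendix B shows that $\Theta<0$ on such a set. Lemma \ref{L3} and
(\ref{Z}) now give (b).

\subsection{Minima near a typical configuration, and the quenched complexity}

Let $\tau_1$ be as in Theorem \ref{T2}. Under $\Q^\sigma$ the choice $\ell=p$
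separates the variables in both bounds of Lemma \ref{L2}. Put
\[
\psi(p,r)=\frac{r^2}{2p\tau_0}-\beta^2\int_0^rs\,f''(\tau_0+s)\,ds .
\]
Substituting (\ref{bM1}), we find that (\ref{bdZ}) becomes
\begin{equation}\label{FPb}
\Psi(p)=\Sigma(p)+\psi(p,r),
\end{equation}
and that the right side of (\ref{bdF}), apart from $o(1)$, becomes
\begin{equation}\label{well}
L(\tau,p,r)=\Sigma(p)+\psi(p,r)
+\frac12\int_\tau^p(p-s)\Big[\frac1{ps}-\beta^2f''(s)\Big]ds .
\end{equation}
For $p\le\tau_0$ and small $r$ we have
$\psi(p,r)\ge\frac12\Sigma''(\tau_0)r^2$. The bracket in (\ref{well}) is close
to $2\Sigma''(\tau_1)>0$ when $p$ and $s$ are close to $\tau_1$. So $L$ has a
strict local minimum, equal to $\Sigma_1$, at $(\tau_1,\tau_1,0)$.

\begin{lemma}\label{L4}
Under $\Q^\sigma$, overwhelmingly $\F$ has a local minimum at which
$(\tau,p,r)=(\tau_1,\tau_1,0)+o(1)$, $\mu(q)=\mu_0+o(1)$ and
$\beta(\F-F_0)/N=\Sigma_1+o(1)$.
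\end{lemma}

\begin{proof}
Consider the sphere with parameters $(\tau_1,\tau_1,0)$. By (\ref{MCT}),
(\ref{bM1}) and (\ref{k}),
\[
|k'(0)|=T^2\Big(\frac1{\tau_1}-\frac1{\tau_0}\Big),\qquad
b=\tau_1-\frac{\tau_1^2}{\tau_0}=\beta^2\tau_1^2|k'(0)| .
\]
Thus (\ref{AMGM}) is an equality for $\ell=\tau_1$. Moreover
$bk''(0)/|k'(0)|=\beta^2\tau_1^2f''(\tau_1)<1$, so (\ref{SF}) is an equality
too. At the minimizer $u_*$ of $X$ on this sphere, the left side of
(\ref{bdF}) is therefore overwhelmingly $\Sigma_1+o(1)$.

Since $r=0$, the point $u_*$ is independent of $g$. Hence overwhelmingly
$c\cdot u_*=o(N)$, and $\Delta(q)=o(1)$ at $u_*$. So
$\beta(\F-F_0)/N=\Sigma_1+o(1)$ there.

Now minimize $\F$ over the compact set of $(u,\tau)$ whose parameters lie in
a small cube around $(\tau_1,\tau_1,0)$. On the boundary of the cube $L$
exceeds $\Sigma_1$ by a positive constant, and $\Delta\ge0$. The minimizer is
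therefore interior, and is a local minimum of $\F$. By (\ref{bdF}) it
satisfies $\beta(\F-F_0)/N=\Sigma_1+o(1)$ and $\Delta(q)=o(1)$. Since
$\Delta'=\frac12(\mu-\mu_0)$ vanishes wherever $\Delta$ does, compactness
gives $\mu(q)=\mu_0+o(1)$. The cube can be taken arbitrarily small.
\end{proof}

We can now prove (c) and (d). It suffices to treat small $\epsilon$.

\medskip\noindent{\it Step 1: barriers.}
Define sets of configurations
\[
B_\sigma=\{p\le\tau_1+3\epsilon,\ |r|\le2\epsilon\},\qquad
B^\circ_\sigma=\{p<\tau_1+2\epsilon,\ |r|<\epsilon\}.
\]
First choose $p_0>0$ so small that the ball $p\le p_0$ overwhelmingly
contributes less than $e^{-N(\Sigma_1+1)}$ to $\int e^{-\beta(\Hc-F_0)}$.
For small $\epsilon$, the rest of $B_\sigma$ satisfies $(p-r)^2\le p\tau_0$,
that is $p\le b$, so (\ref{FPb}) applies.

On that set $\Sigma+\psi\ge\Sigma_1$. On its part outside $B_\sigma^\circ$ we
have $\Sigma+\psi\ge\Sigma_1+4\theta$ for some $\theta\in(0,\epsilon/4)$.
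Hence, overwhelmingly under $\Q^\sigma$,
\begin{equation}\label{bar}
\int_{B_\sigma}e^{-\beta(\Hc-F_0)}\le e^{-N(\Sigma_1-\theta)},\qquad
\int_{B_\sigma\setminus B^\circ_\sigma}e^{-\beta(\Hc-F_0)}
\le e^{-N(\Sigma_1+3\theta)} .
\end{equation}

\medskip\noindent{\it Step 2: the upper bound.}
Let $\mathcal N$ be the set of stationary points in $S_\gamma$ satisfying
(\ref{class}). We have $\Theta(\tau_1)=0$, and $z<1$ near $\tau_1$. For all
small $\gamma<\epsilon/2$, Lemma \ref{L3} and (\ref{Z}) give overwhelmingly
\begin{equation}\label{count}
|\mathcal N|\le e^{N(\Sigma_1+\theta)},\qquad Z\ge e^{-\beta F_0-\theta N}.
\end{equation}

\medskip\noindent{\it Step 3: removing the planting.}
Call $\sigma$ {\it good} if (\ref{bar}) holds and $\F$ has a local minimum
$(m,\tau)\in S_\gamma$ with
\[
|\tau-\tau_1|\le\gamma,\quad
\Big|\frac{(c+\sigma-m)^2}N-\tau_1\Big|\le\gamma,\quad
\Big|\frac\beta N(\F-F_0)-\Sigma_1\Big|\le\frac\gamma2 .
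\]
On the event (\ref{Z}), this minimum belongs to $\mathcal N$. By Lemma
\ref{L4} and Step 1, $\sigma$ is overwhelmingly good under $\Q^\sigma$. The
probability does not depend on $\sigma$, by rotational invariance. By
(\ref{plant}), Markov's inequality and Lemma \ref{L1}, the points which are
not good overwhelmingly have exponentially small $\nu$-mass in the actual
sample.

Fix $\eta>0$ much smaller than $\epsilon$. By (\ref{small}) and part (a), all
but an exponentially small Gibbs mass consists of points $x$ with
$|r|\le\eta$ and $\sigma(x)$ good. Order the finite set $\mathcal N$, and
assign each such $x$ to the first local minimum which serves for $\sigma(x)$.
This defines disjoint sets $C_\alpha$, contained in the annuli stated in (c).

\medskip\noindent{\it Step 4: the lower bound.}
The projections $\sigma(x)$, $x\in C_\alpha$, lie in a ball of squared radius
$N(\tau_1+\gamma)$. Suppose $n$ of them satisfy
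$(\sigma_i-\sigma_j)^2/2N>\tau_1+\epsilon$ for all $i\ne j$. Computing their
empirical variance gives
\[
(1-1/n)(\tau_1+\epsilon)\le\tau_1+\gamma ,
\]
so $n\le n_0:=2(\tau_1+\epsilon)/\epsilon$. A maximal such family therefore
covers $C_\alpha$ by at most $n_0$ sets $B^\circ_{\sigma_j}$ with good
$\sigma_j$. By (\ref{bar}) and (\ref{count}),
\[
\G(B_{\sigma_j})\le e^{-N(\Sigma_1-2\theta)},\qquad
\G(C_\alpha)\le n_0\,e^{-N(\Sigma_1-2\theta)} .
\]
Discard the clusters of mass below $e^{-N(\Sigma_1+2\theta)}$. By
(\ref{count}) their total mass is at most $e^{-\theta N}$. The remaining
clusters carry almost all the mass, so there are at least
$e^{N(\Sigma_1-3\theta)}$ of them. This proves (c).

\medskip\noindent{\it Step 5: the dynamics.}
Let $\Lambda$ be the union of the layers
$B_{\sigma_j}\setminus B^\circ_{\sigma_j}$ over all the centres chosen in
Step 4. By (\ref{bar}) and (\ref{count}), $\G(\Lambda)\le n_0e^{-\theta N}$.

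The distance from $B^\circ_\sigma$ to the complement of $B_\sigma$ is at
least $\rho\sqrt N$ for some $\rho>0$, and $|\nabla\Hc|\le C\sqrt N$ on
$B_\sigma$. Choose a small constant time step $t_*$. By the Gaussian tail of
Brownian motion, a path started in $B^\circ_\sigma$ leaves $B_\sigma$ within
time $t_*$ with exponentially small probability. By stationarity, the path
lies in $\Lambda$ at a given time with probability $\G(\Lambda)$.

The starting point lies in some $B^\circ_{\sigma_j}$, except with
exponentially small probability. For small $\kappa$, take a union bound over
the multiples of $t_*$ up to $e^{\kappa N}$. It shows that the path is in
this same $B^\circ_{\sigma_j}$ at each of those times, and in $B_{\sigma_j}$
between them. This proves (d) and completes the proof of Theorem \ref{T2}.

\section{Conclusions and open questions}

The region in which a single TAP state matters is described by
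$\Sigma''(\tau_0)>0$ together with $\Sigma'<0$ on $(0,\tau_0)$. Its boundary
consists of an AT part and a dynamical part, and counting detects both. At
the AT line the section of $\F$ at $\tau_0$ reaches the threshold of
(\ref{FWT}). Past the dynamical line, a nondegenerate solution of (\ref{MCT})
produces exponentially many minima in a typical sample, and they carry its
Gibbs measure. Their complexity $\Sigma(\tau_1)$ vanishes at the
discontinuous static transition.

Several questions remain open. In the phase of broken replica symmetry,
Theorem \ref{T1} gives only the condition of \cite{FW} for mean counts on a
section. We have not counted typical stationary points of the full landscape
there. Theorem \ref{T2} does not count metastable states off the equilibrium
shell, and it excludes degenerate minima of $\Sigma$. Finally, part (b) is a
static statement. It would be interesting to prove that equilibrium
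correlations relax quickly wherever (\ref{MCT}) has no solution below
$\tau_0$.

\appendix
\vskip 1cm
{\noindent\large\bf APPENDICES}

\section{Standard facts on Gaussian fields and GOE determinants}

\noindent{\it Regularity.}
By (\ref{f}), the field $V_\tau(m)$ is smooth. Dudley's bound and the
Borell--TIS inequality give the following, overwhelmingly, for each fixed
$R$. On $|m|\le R\sqrt N$, $0\le\tau\le R$ we have
$|\nabla V_\tau|\le C\sqrt N$ and $|\partial_\tau V_\tau|\le CN$. For
$|m|\ge\sqrt N$, $\tau\le R$ we have $|V_\tau(m)|\le C\sqrt N|m|$. The same
bounds hold for $X$ under $\Q$ and $\Q^\sigma$.

Consequently a ball of radius $\rho\sqrt N$ with $\rho$ small, and the
exterior of such a ball with $\rho$ large, contribute less than any
prescribed $e^{-CN}$ to our partition functions. Maxima and logarithms of
partition functions over sets of diameter $O(\sqrt N)$ are overwhelmingly
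within $o(N)$ of their means, by Gaussian concentration. With the Lipschitz
bounds and a finite net, estimates on single spheres thus become uniform on
compact sets of parameters.

\medskip\noindent{\it Spherical models.}
Let $Y$ be a centred Gaussian field on a sphere of radius $\sqrt{Nb}$ in
$\R^N$ or $\R^{N-1}$, with increments as in (\ref{H}) for a function
$k(s)=f(\tau+s)+\text{(affine function of }s)$ such that $k'(b)\le0$. Up to a
random constant, $Y$ is the spherical spin glass with mixture
$a\mapsto k(b-ba)-k(b)$, whose linear term acts as an external field.

Let $\omega$ denote the uniform probability measure. In the distance
variable, the Crisanti--Sommers formula \cite{Tal,Chen} states that
\begin{equation}\label{CS}
\lim\frac TN\E\ln\int e^{-\beta Y}d\omega
=\min_\chi\frac12\int_0^b\Big[-k'\chi'+\frac1\chi-\frac Ts\Big]ds .
\end{equation}
Here $\chi$ is concave and nondecreasing, with $\chi(s)=\beta s$ near zero,
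and the minimum is attained. At zero temperature \cite{ChenSen,JT},
\begin{equation}\label{GS}
\lim\frac1N\E\max Y=\inf_\chi\frac12\Big\{-k'(0)\chi(0)
+\int_0^b\Big[-k'\chi'+\frac1\chi\Big]ds\Big\},
\end{equation}
over positive, continuous, concave, nondecreasing $\chi$.

Taking $\chi=\beta\min(s,\ell)$ with $0<\ell\le b$ in (\ref{CS}) gives
\begin{equation}\label{RSb}
\lim\frac1N\E\ln\int e^{-\beta Y}d\omega\le\frac{\beta^2}2[k(0)-k(\ell)]
+\frac{b-\ell}{2\ell}+\frac12\ln\frac\ell b .
\end{equation}
Taking the constant $\chi=\sqrt{b/|k'(0)|}$ in (\ref{GS}) gives
\begin{equation}\label{SF}
\lim\frac1N\E\max Y\le\sqrt{b|k'(0)|}.
\end{equation}
Equality holds in (\ref{SF}) if $bk''(0)\le|k'(0)|$ \cite{ChenSen}.

\medskip\noindent{\it Determinants.}
Let $W$ be a GOE matrix with limiting spectrum $[-2,2]$, and put
$\Phi(s)=\frac1{2\pi}\int_{-2}^2\ln|s+x|\sqrt{4-x^2}\,dx$. The function $\Phi$
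is $C^1$, $\Phi(s)-s^2/4$ is concave, and
\begin{equation}\label{Phi}
\Phi(z+1/z)=z^2/2-\ln z,\qquad \Phi'(z+1/z)=z\qquad(0<z\le1).
\end{equation}
For $n=1,2$, locally uniformly in $s$,
\begin{equation}\label{det}
\E|\det(W+sI)|^n\le e^{nN\Phi(s)+o(N)} .
\end{equation}
For all $s$ the left side is at most $[C(1+|s|)]^{nN}$. To obtain
(\ref{det}), replace $\ln|x|$ by the Lipschitz function $\ln\max(|x|,\eta)$,
use Gaussian concentration and the semicircle law, and let $\eta\to0$.

By interlacing of singular values and the Cauchy--Schwarz inequality, the
same argument allows a random perturbation of bounded rank, and a bounded
number of additional rows and columns. It is enough that the norm of the
resulting matrix have polynomially bounded moments.

\section{Negativity of the weighted complexity}

We show that $\Theta(\tau)<0$ if $\tau\in\A$, $\tau<\tau_0$ and $y\ne1$. Recall
that $z\le1$ and $\lambda<1$. By (\ref{Theta}) we must prove
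\begin{equation}\label{goal}
v<G(y):=\frac{(1-y)^2}{y-1-\ln y}
=\Big[\int_0^1\frac{t\,dt}{1-t+ty}\Big]^{-1}.
\end{equation}
If $y>1$, the inequality $\ln y\ge2(y-1)/(y+1)$ gives $G(y)\ge1+y>v$.

Let $y<1$. The integral form shows that $G$ is concave, being a multiple of
a harmonic mean of positive affine functions. It also shows that $G(y)>2y$
and $G(1)=2$. If $y\ge z^2$, then $v\le2y$ and (\ref{goal}) follows. It
remains to treat $y<z^2$, for which we use three estimates.

First, $G(y)>\sqrt{3y}$ on $(0,1)$. Indeed, the function
\[
\frac{(1-t^2)^2}{\sqrt3\,t}-(t^2-1-2\ln t)
\]
vanishes at $t=1$ and has derivative
$-(1-t^2)(1-\sqrt3\,t)^2/(\sqrt3\,t^2)$, so it is positive for $0<t<1$.

Second, let $K=-\tau f'''(\tau)/f''(\tau)>0$. By (\ref{f}), $f''$ is
log-convex, so
\begin{equation}\label{logc}
f''(s)\ge f''(\tau)\,e^{-K(s/\tau-1)}\qquad(s\ge0).
\end{equation}
Insert this in $\phi_\tau(\tau/3)\ge0$. With $w=2K/3$ we get
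\[
\frac{z^2}{K^2}(e^w-1-w)\le\ln3-\frac23<\frac49 .
\]
The Taylor terms up to $w^5$ give $e^w-1-w\ge w^3/2$, because
$60-40w+5w^2+w^3>0$ for $w\ge0$. Hence $z^2K<3$.

Third, integrate (\ref{logc}) over $[\tau,\tau_0]$ and use
$(1-e^{-t})/t\ge1/(1+t)$. By (\ref{yz}), this gives
\[
z^2\le y\,[\lambda+K(1-\lambda)].
\]

Since $y<z^2$, the last inequality implies $K>1$, $y\ge z^2/K$ and
\[
v\le P(y):=z^2+\frac{Ky-z^2}{K-1}.
\]
At the ends of the interval $[z^2/K,z^2]$, the affine function $P$ satisfies
\[
P(z^2/K)=z^2<\sqrt{3z^2/K}<G(z^2/K),\qquad P(z^2)=2z^2\le G(z^2).
\]
By concavity of $G$ we have $P<G$ on $[z^2/K,z^2)$. This proves (\ref{goal}).

\section{The static transition: proof of Theorem \ref{T1}}

Let $\mathcal C(\chi)$ be the functional in (\ref{CS}) with $k=f$ and $b=q$.
For $0<\tau\le q$, integration by parts gives
$\mathcal C=\mathcal C_<+\mathcal C_>-\frac T2\ln(q/\tau)$, where
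\[
\mathcal C_<=\frac12\int_0^\tau\Big[f''\chi+\frac1\chi-\frac Ts\Big]ds,\qquad
\mathcal C_>=-\frac12f'(\tau)\chi(\tau)
+\frac12\int_\tau^q\Big[-f'\chi'+\frac1\chi\Big]ds .
\]
The second functional is the one in (\ref{GS}) for $V_\tau$ on the sphere
$m^2=N(q-\tau)$. By Appendix A and Laplace's method, the limits in the
theorem exist. They are $F_\infty=\min_qF(q)$ and
$E(\tau)=\min_{q\ge\tau}E(\tau,q)$, where
\begin{align*}
F(q)&=U(q/2)-\tfrac T2\ln(2\pi eq)-\min\mathcal C,\\
E(\tau,q)&=U(q/2)-\tfrac T2\ln(2\pi e\tau)-\tfrac\beta2\Omega(\tau)
-\inf\mathcal C_> .
\end{align*}

\medskip\noindent{\it Part (i).}
Write $\chi(s)=\int\min(s,x)\,\alpha(dx)$, where $\alpha$ is a measure of
mass $\beta$ on $(0,q]$. Bounding $1/\chi$ below by its tangent at $\beta s$
gives
\begin{equation}\label{inner}
\mathcal C_<-\frac\beta2\Omega(\tau)\ge\frac12\int_0^\tau
\Big[\frac{T^2}{s^2}-f''\Big](\beta s-\chi)\,ds
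=T^2\int_{(0,\tau)}\phi_\tau\,d\alpha .
\end{equation}
For $\tau\in\A$ it follows that $\mathcal C_<\ge\frac\beta2\Omega(\tau)$, with
equality only if $\chi=\beta s$ on $[0,\tau]$. Thus $F(q)\le E(\tau,q)$, and
$F_\infty\le E(\tau)$ on $\A$.

Conversely, let $\chi$ minimize $\mathcal C$ at a given $q$. The first
variation $\Gamma(x)$ of $\mathcal C$ with respect to $\alpha$ is defined up
to a constant, and satisfies
\[
2\Gamma'(x)=-f'(x)-\int_x^q\chi^{-2}ds .
\]
By optimality, $\Gamma$ is minimal on the support of $\alpha$. Since
$\Gamma'(q)>0$, the smallest point $\tau$ of that support lies in $(0,q)$,
and $\Gamma'(\tau)=0$. For $x<\tau$, two integrations give
$T^2\phi_\tau(x)=\Gamma(x)-\Gamma(\tau)\ge0$. So $\tau\in\A$.

The derivative of $\mathcal C_>$ at $\chi$ in the constant direction is
$\Gamma'(\tau)=0$. In the direction $\min(s,x)-\tau$, for $x>\tau$, it is
$\Gamma(x)-\Gamma(\tau)$, which is nonnegative and vanishes on the support of
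$\alpha$. By convexity, $\chi$ minimizes $\mathcal C_>$ as well. Hence
$F(q)=E(\tau,q)$. Choosing $q$ with $F(q)=F_\infty$ proves (i).

\medskip\noindent{\it Part (ii).}
For $q\ge\tau_0$, the trial function $\beta\min(s,\tau_0)$ gives
$F(q)\ge F_{RS}+\Delta(q)$. For $q<\tau_0$, the trial function $\beta s$ gives
$F(q)>F_{RS}$, because $\mu_0q-T\ln q+\beta f(q)$ is strictly decreasing on
$(0,\tau_0]$. So $F_\infty\ge F_{RS}$. If equality holds, then
$\beta\min(s,\tau_0)$ is optimal at some $q$, and the proof of (i) shows
$\tau_0\in\A$.

If $\tau_0\in\A$, then $f''(\tau_0)\le\mu_0^2$. By (\ref{RS}), this means
$q_0-\tau_0\le|f'(\tau_0)|/f''(\tau_0)$. The equality case of (\ref{SF}) gives
$E(\tau_0,q_0)=F_{RS}$, and so $F_\infty=E(\tau_0)=F_{RS}$. Monotonicity of
$\mu$ shows that (\ref{FWT}) fails at $\tau_0$.

\medskip\noindent{\it Part (iii).}
Suppose that $\tau\in\A$, that $E(\tau)=F_\infty$, and that (\ref{FWT}) fails
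at $\tau$. The function $U(q/2)-\sqrt{|f'(\tau)|(q-\tau)}$ is minimal at the
solution $q_*$ of $(q-\tau)\mu(q)^2=|f'(\tau)|$. The failure of (\ref{FWT})
gives $q_*-\tau\le|f'(\tau)|/f''(\tau)$. By (\ref{SF}) and its equality case,
$E(\tau)=E(\tau,q_*)$. Moreover, at $q_*$ the strictly convex functional
$\mathcal C_>$ is minimized by the constant $1/\mu(q_*)$.

Now $F_\infty\le F(q_*)\le E(\tau,q_*)=F_\infty$. So the minimizer of
$\mathcal C$ at $q_*$ is optimal for both $\mathcal C_<$ and $\mathcal C_>$. It
equals $\beta s$ on $[0,\tau]$ and $1/\mu(q_*)$ on $[\tau,q_*]$. Continuity
gives $\tau=T/\mu(q_*)$. Hence $(\tau,q_*)$ solves (\ref{RS}), and
$F_{RS}=F_\infty$ by (ii). This is the contrapositive of (iii).

\end{document}
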